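# Approximate Kernel Selection with Uniform Approximate Consistency: Sharp Nyström Rates for Convex Combinations of Many Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate kernel selection evaluates a selection criterion on a low-rank substitute for the kernel matrix. Ding et al. (2019) gave a Nyström method whose criterion error on $l$ examples is $O(l^{\rho-1/2})$. Their theorem treats one kernel, assumes an eigengap with parameter $\rho\in(0,1/2)$, and uses a constant fraction of the columns. In this paper, we determine how well one set of $c$ columns can serve a continuum of kernels. For labels and $N$ base kernels bounded by one, and regularization parameter $\mu\le1$, we prove that the untruncated Nyström method with uniform sampling has expected error at most a constant times

$$\min\left\{1,\ \frac{\log(e+N/(\mu c))}{\mu c}+\left(\frac{\log(eN)\,\log(e+c/\log(eN))}{\mu c}\right)^2\right\}.$$

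The error is the maximum over all convex combinations of the base kernels and all labels, and no eigengap is assumed. For $N\ge4/\mu^2$, we prove a matching worst-case lower bound for every choice of $c$ shared columns, including choices that use the labels. With fixed $\mu$ and a constant fraction of the columns, all combinations of $O(l)$ kernels are approximated at the optimal rate $1/l$.

## Introduction

The kernel fixes the hypothesis space of a kernel method, so choosing it is a basic step in learning. A common approach minimizes a criterion over a set of candidates. The criterion usually involves the inverse of a regularized kernel matrix, and evaluating it for every candidate is expensive.

Approximate kernel selection replaces each kernel matrix by a cheaper approximation. Approximate consistency (Ding and Liao 2014) measures the resulting change in the criterion. Ding et al. (2019) designed a criterion-driven sampling rule for the Nyström approximation and stated an expected error of $O(l^{\rho-1/2})$. Their theorem uses a constant rank $k$, a sample of $c=rl$ columns for a fixed ratio $r<1$, and the eigengap condition

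$$\lambda_k(\mathbf K)=\Omega(l/c^{\rho}),\qquad \lambda_{k+1}(\mathbf K)=O(l/c^{1-\rho}),\qquad 0<\rho<1/2. \tag{1}$$

It concerns one kernel at a time. Continuously parameterized kernels and combinations of base kernels were left for future work.

For such candidate sets, it is natural to choose the columns once and reuse them, so that the search runs on a single approximate criterion. The candidates visited then depend on the columns, and a guarantee for a fixed kernel no longer applies to them. We therefore bound the error over the whole set. Our contributions, for bounded kernels and labels and $\mu\le1$, are as follows.

- First, we remove the eigengap condition and prove the bound in the abstract for the untruncated approximation and every $c\le l$ (Theorem 1). When $c=rl$ and $\mu$ is fixed, it improves $O(l^{\rho-1/2})$ for one kernel to $O(1/l)$ for all convex combinations of $O(l)$ kernels.
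- Second, we cover Gaussian kernels of all widths and all their mixtures, with a bound independent of the input dimension (Corollary 1).
- Third, for rank-$k$ truncation under (1), we square the earlier rate to $O(l^{\rho-1})$ (Theorem 2).
- Finally, for $N\ge4/\mu^2$, we show that no rule for choosing shared columns improves the worst-case rate of Theorem 1 by more than an absolute constant (Theorem 3).

## Related Work

The Nyström method (Williams and Seeger 2000) is well understood for one kernel. Ridge leverage score analysis (Alaoui and Mahoney 2015; Musco and Musco 2017) gives spectral error $O(l\log(ec)/c)$ for a bounded kernel, and uniform sampling suffices; see also Bhattacharjee, Musco, and Rutkowski (2026). This implies criterion error $O(\log(ec)/(\mu c))$. Epperly (2026) gives a recent analysis of adaptive pivoting. For one kernel and one label vector, rates proportional to $1/c$ are familiar from sparse approximation (Shalev-Shwartz, Srebro, and Zhang 2010), and we do not claim that special case as new. Cesa-Bianchi, Mansour, and Shamir (2015) prove lower bounds for learning with one kernel on a budget.

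A union bound extends the spectral estimates to finitely many kernels, but not to their convex hull. For example, one column reproduces every rank-one matrix with nonzero entries, although mixtures of such matrices may be hard to approximate. Generalization bounds for kernel families (Srebro and Ben-David 2006; Cortes, Mohri, and Rostamizadeh 2010) are uniform over kernels, but they concern the statistical error.

For rank-one base kernels, uniform spectral approximation is closely tied to the restricted isometry property (Bourgain 2014; Haviv and Regev 2017; Brugiapaglia et al. 2021). Using entropic descent, Burstein, Iosevich, and Krause (2026) recently reached a row count matching the lower bound of Błasiok et al. (2019). Our Proposition 1(i) is a one-sided counterpart for kernels of arbitrary rank, and we claim nothing new about restricted isometries. Even this sharp spectral estimate gives only criterion error $O(\Lambda/(\mu c))$, with $\Lambda$ as in (5). In Theorem 1 that quantity appears squared. For fixed $\mu$ and $N=c$, the two bounds are of order $\log^2(ec)/c$ and $1/c$.

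Compared with these works, this paper contributes the product inequality behind that gain, Proposition 1(ii), and a matching lower bound for arbitrary columns. To our knowledge, it gives the first sharp Nyström rate for a selection criterion over an infinite kernel family. Borrowed proof ideas are credited in the Appendices.

## Notations and Preliminaries

The training examples are $(\boldsymbol x_i,y_i)$ for $i\in[l]=\{1,\dots,l\}$, with $|y_i|\le M$. A kernel $\kappa$ has kernel matrix $\mathbf K$, with eigenvalues $\lambda_1(\mathbf K)\ge\lambda_2(\mathbf K)\ge\cdots$. A matrix is *normalized* if it is positive semidefinite and its diagonal entries are at most one.

We treat vectors as functions of their index and multiply them entrywise. We write $Ph$ for the average of $h$ over $[l]$, $P_{\mathcal I}h$ for its average over $\mathcal I\subseteq[l]$, and $\mathbf 1_B$ for the indicator of $B$. Logarithms are natural unless a base is shown. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only absolute constants.

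The unit ball of the reproducing kernel Hilbert space, restricted to the data, is

$$\mathcal B(\mathbf K)=\{\mathbf K^{1/2}a:\|a\|_2\le1\}=\{g:gg^{\mathrm T}\preceq\mathbf K\}.$$

Normalized matrices $\mathbf K_1,\dots,\mathbf K_N$ *generate* the compact convex set $\mathcal F=\operatorname{conv}\bigcup_j\mathcal B(\mathbf K_j)$. Its members have entries in $[-1,1]$, and its support function is $w\mapsto\max_j(w^{\mathrm T}\mathbf K_jw)^{1/2}$. For a probability vector $\theta$, put $\mathbf K_\theta=\sum_j\theta_j\mathbf K_j$. Convexity of the square gives

$$g_j\in\mathcal B(\mathbf K_j)\text{ for all }j\quad\Longrightarrow\quad\sum_j\theta_jg_j\in\mathcal B(\mathbf K_\theta). \tag{2}$$

## Approximate Kernel Selection

We study the same criterion as Ding et al. (2019), the optimal value of regularized least squares:

$$\mathcal C(\mathbf K)=\mu\,\boldsymbol y^{\mathrm T}(\mathbf K+\mu l\mathbf I)^{-1}\boldsymbol y\in[0,M^2].$$

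Kernel selection minimizes $\mathcal C(\mathbf K)$ over a candidate set $\mathcal K$. Approximate selection uses $\mathcal C(\tilde{\mathbf K})$ instead, where $\tilde{\mathbf K}$ approximates $\mathbf K$.

**Definition 1.** *A method has uniform approximate consistency on $\mathcal K$ if*

$$\mathbb E\sup_{\kappa\in\mathcal K}|\mathcal C(\mathbf K)-\mathcal C(\tilde{\mathbf K})|\to0\qquad\text{as }l\to\infty.$$

For one candidate, this is strong approximate consistency. The supremum also controls every value and every comparison of candidates made during a search, however the search depends on the approximation.

## Nyström Approximate Kernel Selection

For a set $\mathcal I$ of $c$ indices, let $\mathbf C$ contain the corresponding columns of $\mathbf K$, and let $\mathbf D$ be the corresponding principal submatrix. Put

$$\tilde{\mathbf K}=\mathbf C\mathbf D^\dagger\mathbf C^{\mathrm T},\qquad \tilde{\mathbf K}_k=\mathbf C\mathbf D_k^\dagger\mathbf C^{\mathrm T},$$

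where $\mathbf D_k$ is a best rank-$k$ approximation of $\mathbf D$.

> **Algorithm 1: Nyström Kernel Selection with Shared Columns**
>
> 1. Draw $\mathcal I$ uniformly from the $c$-element subsets of $[l]$.
> 2. Run any search over $\mathcal K$. To evaluate a candidate, form $\mathbf V=\mathbf C(\mathbf D^\dagger)^{1/2}$, solve $(\mu l\mathbf I+\mathbf V^{\mathrm T}\mathbf V)z=\mathbf V^{\mathrm T}\boldsymbol y$, and return $\mathcal C(\tilde{\mathbf K})=\boldsymbol y^{\mathrm T}(\boldsymbol y-\mathbf Vz)/l$.
> 3. Output the best candidate found.

Each evaluation uses $lc$ kernel entries and $O(lc^2)$ further operations. The next lemma expresses the error through functions that vanish on the sample.

**Lemma 1.** *Let $v=\mu l(\mathbf K+\mu l\mathbf I)^{-1}\boldsymbol y$, and define $\tilde v$ likewise from $\tilde{\mathbf K}$. With both maxima over $g\in\mathcal B(\mathbf K)$ vanishing on $\mathcal I$,*

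$$\frac1\mu\max_g\,(P[vg])^2\le\mathcal C(\tilde{\mathbf K})-\mathcal C(\mathbf K)\le\frac1\mu\max_g\,(P[\tilde vg])^2. \tag{3}$$

*Proof.* We have $l\,\mathcal C(\mathbf K)=\max_w\{2\boldsymbol y^{\mathrm T}w-w^{\mathrm T}w-w^{\mathrm T}\mathbf Kw/(\mu l)\}$, with maximizer $v$. Inserting each of $v,\tilde v$ into the other problem gives

$$v^{\mathrm T}(\mathbf K-\tilde{\mathbf K})v\le\mu l^2\big(\mathcal C(\tilde{\mathbf K})-\mathcal C(\mathbf K)\big)\le\tilde v^{\mathrm T}(\mathbf K-\tilde{\mathbf K})\tilde v. \tag{4}$$

Moreover, $\tilde{\mathbf K}=\mathbf K^{1/2}\Pi\mathbf K^{1/2}$, where $\Pi$ projects onto the span of the columns of $\mathbf K^{1/2}$ indexed by $\mathcal I$. The vector $\mathbf K^{1/2}a$ vanishes on $\mathcal I$ exactly when $\Pi a=0$. Thus $w^{\mathrm T}(\mathbf K-\tilde{\mathbf K})w=\max_g(w^{\mathrm T}g)^2$ for every $w$. ∎

The main theorem needs one assumption, on the size of the candidate set.

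**Assumption 1.** For each $T\subseteq[l]$ with $|T|\le2c$, there are normalized $T\times T$ matrices $\mathbf K_1,\dots,\mathbf K_N$ such that $w^{\mathrm T}\mathbf K_{T,T}w\le\max_jw^{\mathrm T}\mathbf K_jw$ for all $\kappa\in\mathcal K$ and $w\in\mathbb R^T$.

It holds on every data set for the convex hull of any $N$ kernels with $\kappa_j(\boldsymbol x,\boldsymbol x)\le1$. Define

$$\Lambda=\log(eN)\log\Big(e+\frac c{\log(eN)}\Big),\qquad
\varepsilon(c,N,\mu)=\min\left\{1,\frac{\log(e+N/(\mu c))}{\mu c}+\Big(\frac{\Lambda}{\mu c}\Big)^2\right\}. \tag{5}$$

**Theorem 1.** *Suppose Assumption 1 holds, and draw $\mathcal I$ as in Algorithm 1. For every $t\ge0$, with probability at least $1-e^{-t}$,*

$$0\le\mathcal C(\tilde{\mathbf K})-\mathcal C(\mathbf K)\lesssim M^2\left[\frac{\log(e+N/(\mu c))}{\mu c}+\Big(\frac{\Lambda+t}{\mu c}\Big)^2\right]$$

*simultaneously for all $\kappa\in\mathcal K$, $\boldsymbol y\in[-M,M]^l$ and $\mu\in(0,1]$. Consequently, for each such $\mu$,*

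$$\mathbb E\sup_{\kappa,\boldsymbol y}|\mathcal C(\mathbf K)-\mathcal C(\tilde{\mathbf K})|\lesssim M^2\varepsilon(c,N,\mu).$$

For fixed $\mu$, the rate is $O(\log(e+N/c)/c)$. All combinations of $O(c)$ kernels are therefore approximated at the same order as a single kernel. The second term matters when $\mu$ is small. Writing $x=\log(eN)/(\mu c)$, we have $\varepsilon\lesssim x+x^2\log^2(1/\mu)$. Hence expected error $\epsilon M^2$, for $0<\epsilon<1$, is reached with

$$c=O\left(\frac{\log(eN)}{\mu}\Big(\frac1\epsilon+\frac{\log(1/\mu)}{\sqrt\epsilon}\Big)\right)$$

columns, independently of $l$.

**Corollary 1.** *Let $\mathcal K$ consist of all mixtures of the kernels $\exp(-(\boldsymbol x-\boldsymbol x')^{\mathrm T}\Gamma(\boldsymbol x-\boldsymbol x'))$, where $\Gamma\succeq0$ ranges over a $p$-dimensional space of symmetric matrices. For $\mu\le1$, Algorithm 1 satisfies*

$$\mathbb E\sup_{\kappa,\boldsymbol y}|\mathcal C(\mathbf K)-\mathcal C(\tilde{\mathbf K})|\lesssim M^2\left[\frac{p\log(ec)}{\mu c}+\Big(\frac{p\log^2(ec)}{\mu c}\Big)^2\right].$$

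The case $p=1$ covers all Gaussian widths in every input dimension. We do not claim that the logarithms in this corollary are optimal.

**Theorem 2.** *Under the hypotheses of Theorem 1, with probability at least $1-e^{-t}$,*

$$0\le\mathcal C(\tilde{\mathbf K}_k)-\mathcal C(\mathbf K)\lesssim M^2\,\frac{\lambda_{k+1}(\mathbf K)+\Lambda+t}{\mu c}$$

*for all $\kappa\in\mathcal K$, $\boldsymbol y\in[-M,M]^l$, $\mu>0$ and $k<c$.*

Suppose $c=rl$, $\mu$ is fixed, $N$ is polynomial in $l$, and (1) holds uniformly on $\mathcal K$. Then the expected uniform error at rank $k$ is $O(l^{\rho-1})$, which is below the square root of every rate $l^{2\rho-1}$ and a factor $\sqrt l$ smaller than the bound of Ding et al. (2019). In particular, it is at most the square of their rate.

## Worst-Case Studies

We assess the rates by lower bounds and report no experiments. The columns may now be chosen with full knowledge of the kernels and labels. We specify kernels through their matrices, since any normalized matrix extends to a continuous kernel by means of bump functions with disjoint supports.

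**Theorem 3.** *Let $c\ge1$, $0<\mu\le1$ and $N\ge4/\mu^2$. There are $l>c$, normalized $l\times l$ matrices $\mathbf K_1,\dots,\mathbf K_N$, and one label vector $\boldsymbol y\in\{0,1\}^l$ such that*

$$\min_{|\mathcal I|\le c}\ \max_\theta\ \big(\mathcal C(\tilde{\mathbf K}_\theta)-\mathcal C(\mathbf K_\theta)\big)\gtrsim\varepsilon(c,N,\mu),$$

*where $\tilde{\mathbf K}_\theta$ is the Nyström approximation of $\mathbf K_\theta$ on $\mathcal I$.*

In this range, Theorems 1 and 3 determine the minimax error of shared-column Nyström approximation up to absolute constants, jointly in $c$, $N$ and $\mu$.

The rate $1/l$ for $c=rl$ cannot be improved even for one kernel satisfying (1). Take $\mathbf K=(\mathbf 1\mathbf 1^{\mathrm T}+\mathbf I)/2$ and $\boldsymbol y=\mathbf 1$, so that (1) holds with $k=1$. By (2), $g=(\mathbf 1-\mathbf 1_{\mathcal I})/(2\sqrt c)$ belongs to $\mathcal B(\mathbf K)$. The vector $v$ is constant and at least $\mu/(1+\mu)$. For every choice of $c$ columns, (3) gives error at least $\mu(1-r)^2/(4(1+\mu)^2c)$.

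## Conclusions

We strengthened strong approximate consistency to a guarantee that holds over infinite families of bounded kernels without an eigengap. For convex combinations of $N\ge4/\mu^2$ kernels with $\mu\le1$, the rate is sharp and uniform sampling attains it. Criterion-driven sampling may still help on particular data sets. The sharp joint rate for smaller $N$ remains open, as does the sharp rate for Gaussian families.

## Appendix: Proofs of the Upper Bounds

We write $H$ for entropy, $I$ for mutual information and $\mathrm{KL}$ for relative entropy. Besides the chain rule and data processing, we use three standard facts.

- **(F1)** $I(X;Y\mid V)\le\mathbb E\,\mathrm{KL}(\operatorname{Law}(Y\mid X,V)\,\|\,\pi_V)$ for any law $\pi_V$ depending only on $V$.
- **(F2)** If $Y_1,\dots,Y_n$ are independent given $(X,V)$, then $I(X;Y_1,\dots,Y_n\mid V)\le\sum_iI(X;Y_i\mid V)$.
- **(F3)** On a finite space, $\log\mathbb E_\pi e^\phi=\max_Q\{\mathbb E_Q\phi-\mathrm{KL}(Q\|\pi)\}$.

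### Describing a function at all scales

The next lemma bounds the total information needed to describe a random member of $\mathcal F$ at all accuracies, with no factor for the number of scales. It combines Maurey's sampling argument (Pisier 1981) with Gaussian posteriors from PAC-Bayes theory (Langford and Shawe-Taylor 2002). The final absorption step follows the idea of van Handel's (2018) contraction principle. Rate–distortion views of chaining appear in Liu (2025) and Zadik (2026), and a localized logarithm of this form appears in Bellec (2019).

**Lemma 2.** *Let $\mathcal F\subset\mathbb R^T$ be generated by $N$ normalized matrices. Let $Z$ take finitely many values. Let $g\in\mathcal F$ and $U_0,U_1,\dots$ be functions of $Z$, with each $U_n$ a function of $U_{n+1}$. Fix $0<s\le1$ and put $s_n=2^{-n}s$. There are random vectors $G_0,G_1,\dots$, independent given $Z$, such that*

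$$\mathbb E\big[\exp\big((G_n(x)-g(x))^2/s_n^2\big)\,\big|\,U_n\big]\le2\qquad(x\in T,\ n\ge0), \tag{6}$$

$$\sum_{n\ge0}s_n^2\,I(Z;G_n\mid U_n)\lesssim\log(e+Ns^2).$$

*Proof. Step 1: a random representation.* Write $g=\sum_j\theta_jg_j$, where $\theta$ and $g_j\in\mathcal B(\mathbf K_j)$ are functions of $Z$. Given $Z$, let $\nu_Z$ be the law of $\omega=(J,\psi)$, with $J\sim\theta$ and $\psi\sim\mathcal N(g_J,\mathbf K_J)$. The mean of $\psi$ is $g$.

Put $m=\lceil s^{-2}\rceil$ and $W=(\lfloor m\theta_j\rfloor)_j$. Then

$$H(W)\le\log\binom{N+m}m\le m\log(e(1+N/m)).$$

Let $\pi_W$ draw $J=j$ with probability $\pi_j\propto W_j/m+1/N$, and then draw $\psi\sim\mathcal N(0,\mathbf K_J)$. Considering $m\theta_j\ge1$ and $m\theta_j<1$ separately gives $\theta_j/\pi_j\le\max\{4,2N/m\}$. The Gaussian shift has relative entropy $g_j^{\mathrm T}\mathbf K_j^\dagger g_j/2\le1/2$. By (F1),

$$s^2H(W)+I(\omega;Z\mid W)\lesssim\log(e+Ns^2). \tag{7}$$

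*Step 2: nearly optimal descriptions.* For each $n$, choose $G_n$ satisfying (6) with $I_n=I(Z;G_n\mid U_n)$ within one of its infimum. The constraint is feasible, since $G_n=g$ satisfies it. Take $\omega,G_0,G_1,\dots$ independent given $Z$. Put

$$V_{-1}=W,\qquad V_n=(W,U_n,G_0,\dots,G_n),\qquad \nu_n=\mathbb E[\nu_Z\mid V_n].$$

Thus $\nu_n$ is the conditional law of $\omega$ given $V_n$.

*Step 3: a competitor for $G_n$.* Fix $n$. Given all these variables, draw $m_n=\lceil22/s_n^2\rceil$ independent samples from $\nu_{n+2}$. Let $G'$ be the average of their $\psi$-components. Its conditional mean is $\bar g=\mathbb E[g\mid V_{n+2}]$. Consider the Orlicz norm

$$\|\xi\|_*=\inf\{b>0:\mathbb E[e^{\xi^2/b^2}\mid U_n]\le2\text{ a.s.}\}.$$

By (6) at level $n+2$ and the tower property, $\|G_{n+2}(x)-g(x)\|_*\le s_n/4$. Jensen's inequality conditional on $V_{n+2}$ then gives $\|G_{n+2}(x)-\bar g(x)\|_*\le s_n/4$.

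Under $\nu_{n+2}$, the value $\psi(x)$ is a variable in $[-1,1]$ plus a conditionally centered Gaussian of variance at most one. By Hoeffding's lemma, $\xi=G'(x)-\bar g(x)$ has conditional moment generating function at most $e^{\lambda^2/m_n}$. Integrating over $\lambda\sim\mathcal N(0,8/s_n^2)$ gives

$$\mathbb E[e^{4\xi^2/s_n^2}\mid U_n]\le\big(1-16/(m_ns_n^2)\big)^{-1/2}\le2.$$

Hence $\|\xi\|_*\le s_n/2$. By the triangle inequality, $G'$ satisfies (6) at level $n$.

*Step 4: the cost of the competitor.* Near-optimality and the chain rule yield

$$I_n-1\le I(Z;G_0,\dots,G_{n-1}\mid U_n)+H(W)+I(Z;G'\mid V_{n-1},U_n).$$

For $k<n$, we have $I_k=I(U_n;G_k\mid U_k)+I(Z;G_k\mid U_n)$. So (F2) bounds the first term by $\sum_{k<n}I_k$. For the last term, replace $Z$ by $(Z,V_{n+2})$ and $G'$ by the $m_n$ samples, and apply (F1) with reference law $\nu_{n-1}^{\otimes m_n}$. The term is at most

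$$m_n\,\mathbb E\,\mathrm{KL}(\nu_{n+2}\|\nu_{n-1})=m_n\,I(\omega;V_{n+2}\mid V_{n-1}).$$

The $V_n$ are nested, so telescoping and data processing give

$$\sum_nI(\omega;V_{n+2}\mid V_{n-1})\le3I(\omega;Z\mid W).$$

The sum $\Sigma=\sum_ns_n^2I_n$ is finite because $I_n\le H(Z)$. Using $\sum_{n>k}s_n^2=s_k^2/3$ and $m_ns_n^2\le23$, we obtain

$$\Sigma\le\tfrac13\Sigma+\tfrac43s^2(1+H(W))+69\,I(\omega;Z\mid W).$$

Now apply (7). ∎

### Two inequalities on a doubled sample

Let $T=[c]\times\{\pm1\}$. For $\sigma\in\{\pm1\}^c$, put $S=\{(i,\sigma_i):i\in[c]\}$ and $S'=T\setminus S$. Write $S(h)$ and $S'(h)$ for the sums of $h$ over these sets. In Lemmas 3 and 4, $\sigma$ has an arbitrary law $Q$, and $\eta$ is the relative entropy of $Q$ with respect to the uniform law. Lemma 3 is an instance of the method of Steinke and Zakynthinou (2020).

**Lemma 3.** *Every random set $A\subseteq T$ satisfies*

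$$\mathbb E|A\cap S'|\le2\,\mathbb E|A\cap S|+3I(\sigma;A)+3\eta.$$

*The same holds with $S$ and $S'$ exchanged.*

*Proof.* Let $\phi=(|A\cap S'|-2|A\cap S|)/3$. For fixed $A$ and uniform $\sigma$, the mean of $e^\phi$ is a product of factors equal to $1$, $e^{-1/3}$ or $(e^{1/3}+e^{-2/3})/2$. Each is at most one. Apply (F3) with the product of the uniform law and the law of $A$ as reference. The joint law of $(\sigma,A)$ has relative entropy $I(\sigma;A)+\eta$. ∎

**Lemma 4.** *Let $\mathcal F\subset\mathbb R^T$ be generated by $N$ normalized matrices, and let $f,g\in\mathcal F$ be functions of $\sigma$. Then*

$$\mathbb E[S'(f^2)-44S(f^2)]\lesssim\Lambda+\eta. \tag{8}$$

*If $g$ vanishes on $S$ and $\delta=2^{-j}$ for an integer $j\ge0$, then*

$$\mathbb ES'(|fg|)\lesssim\delta\,\mathbb ES'(f^2)+\delta^{-1}\log(e+N\delta^2)+\Lambda+\eta. \tag{9}$$

*Proof of (8).* We use approximate level sets, as in Bourgain (2014) and Haviv and Regev (2017). Put $a_n=2^{-n}$ and $q=\log(e+c/\log(eN))$. Apply Lemma 2 to $f$ with $Z=\sigma$, constant $U_n$, and $s=1/(8\sqrt q)$. Call the resulting vectors $F_n$, and set

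$$A_n=\{|F_n|>3a_n/8\},\qquad E_n=\{|F_n-f|>a_n/8\}.$$

Lemma 2 and Markov's inequality give

$$\mathbb E|E_n|\le4ce^{-q}\le4\Lambda,\qquad\sum_na_n^2I(\sigma;A_n)\lesssim\Lambda. \tag{10}$$

We have $\{|f|>a_n/2\}\subseteq A_n\cup E_n$ and $A_n\subseteq\{|f|>a_n/4\}\cup E_n$. Since $|f|\le1$, the functions $w=\sum_na_n^2\mathbf 1_{A_n}$ and $\zeta=\sum_na_n^2\mathbf 1_{E_n}$ satisfy

$$f^2\le w+\zeta,\qquad w\le22f^2+\zeta.$$

Summing Lemma 3 with weights $a_n^2$ gives $\mathbb ES'(w)\le2\mathbb ES(w)+O(\Lambda+\eta)$, which proves (8). The exchanged inequality gives, in addition,

$$\sum_na_n^2\,\mathbb E|A_n|=\mathbb E[S(w)+S'(w)]\lesssim\mathbb ES'(f^2)+\Lambda+\eta. \tag{11}$$

*Proof of (9).* For $0\le k<j$, put $u_k=2^k\delta$ and $L_{k,n}=\{|f|>a_n/2,\ |g|>u_ka_n\}$. Pointwise,

$$|fg|\le2\delta f^2+g^2+2\sum_{k<j}u_k\sum_na_n^2\mathbf 1_{L_{k,n}}. \tag{12}$$

To check this where $f\ne0$, choose $n$ with $a_n/2<|f|\le a_n$. The first term suffices if $|g|\le\delta a_n$, and the second if $|g|>a_n$. Otherwise $u_ka_n<|g|\le2u_ka_n$ for some $k<j$, and the third suffices.

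Fix $k$ and an integer $n_0$. Apply Lemma 2 to $g$ with

$$Z=(\sigma,A_0,\dots,A_{n_0}),\qquad U_n=(A_0,\dots,A_{\min(n,n_0)}),\qquad s=\frac{u_k}{\sqrt{8(k+1)}}.$$

For $n\le n_0$, define

$$B_n=A_n\cap\{|G_n|>u_ka_n/2\},\qquad E_n'=A_n\cap\{|G_n-g|>u_ka_n/2\}.$$

Since $U_n$ determines $A_n$, the conditional bound (6) gives

$$\mathbb E|E_n'|\le2e^{-2(k+1)}\,\mathbb E|A_n|\le4^{-k}\,\mathbb E|A_n|.$$

The failures thus occupy a small fraction of $A_n$ itself, so no factor $q$ is needed in describing $g$.

We have $L_{k,n}\subseteq B_n\cup E_n'\cup E_n$. Also $B_n\cap S\subseteq E_n'$, because $g$ vanishes on $S$. By Lemma 3,

$$\mathbb E|L_{k,n}\cap S'|\le3\cdot4^{-k}\,\mathbb E|A_n|+4\Lambda+3I(\sigma;B_n)+3\eta.$$

The set $B_n$ is determined by $(U_n,G_n)$, and the $A_i$ are independent given $\sigma$. Therefore

$$I(\sigma;B_n)\le\sum_{i\le n}I(\sigma;A_i)+I(Z;G_n\mid U_n).$$

Sum over $n\le n_0$ with weights $a_n^2$, and use (10), (11) and Lemma 2. The bound does not depend on $n_0$, so

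$$\sum_na_n^2\,\mathbb E|L_{k,n}\cap S'|\lesssim4^{-k}\,\mathbb ES'(f^2)+\frac{k+1}{u_k^2}\log(e+Nu_k^2)+\Lambda+\eta.$$

Insert this into (12). We have $\log(e+Nu_k^2)\le(2k+1)\log(e+N\delta^2)$, and

$$\sum_{k<j}u_k\le1,\qquad\sum_ku_k4^{-k}\le2\delta,\qquad\sum_k\frac{(k+1)(2k+1)}{u_k}\lesssim\frac1\delta.$$

Finally, (8) applied to $g$ gives $\mathbb ES'(g^2)\lesssim\Lambda+\eta$. This proves (9). ∎

### From the doubled sample to the data

**Proposition 1.** *Suppose Assumption 1 holds, let $\mathcal I$ be a uniform $c$-element subset of $[l]$, and put $\mathcal G=\mathcal B(\mathbf 1\mathbf 1^{\mathrm T})\cup\bigcup_{\kappa\in\mathcal K}\mathcal B(\mathbf K)$. Each statement below holds with probability at least $1-e^{-t}$.*

*(i) For all $f\in\mathcal G$, we have $Pf^2\lesssim P_{\mathcal I}f^2+(\Lambda+t)/c$.*

*(ii) For all $\delta\in\{1,\frac12,\frac14,\dots\}$ and all $f,g\in\mathcal G$ with $g$ vanishing on $\mathcal I$,*

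$$P|fg|\lesssim\delta Pf^2+\frac{\log(e+N\delta^2)}{\delta c}+\frac{\Lambda+t}c.$$

*Proof.* Let $\iota:T\to[l]$ be a uniformly random map, and let $\sigma$ be uniform and independent of it. Extend $\iota(S)$ to a $c$-element set $\mathcal I$ by adding uniformly chosen indices. By permutation symmetry, $\mathcal I$ is uniform, and for every $h$,

$$\mathbb E[S(h\circ\iota)\mid\mathcal I]=cP_{\mathcal I}h,\qquad\mathbb E[S'(h\circ\iota)\mid\mathcal I]=cPh. \tag{13}$$

Fix $\iota$. By Assumption 1 and comparison of support functions, all $f\circ\iota$ with $f\in\mathcal G$ lie in a set $\mathcal F$ generated by $N+1$ normalized matrices on $T$. The extra matrix changes only constants. Let $\tau$ be the resulting constant in (9), and put

$$\Xi=\max\{S'(|fg|)-\tau\delta S'(f^2):f,g\in\mathcal F,\ g|_S=0\},\qquad b=\delta^{-1}\log(e+N\delta^2)+\Lambda.$$

Applying (9) to maximizers gives $\mathbb E_Q\Xi\le\tau(b+\eta)$ for every $Q$. By (F3), $\mathbb Ee^{\Xi/\tau}\le e^b$ under uniform $\sigma$. This remains true after averaging over $\iota$.

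By (13), the supremum of $c(P|fg|-\tau\delta Pf^2)$ over the pairs in (ii) is at most $\mathbb E[\Xi\mid\mathcal I]$. Jensen's and Markov's inequalities show that it exceeds $\tau(b+t)$ with probability at most $e^{-t}$. For $\delta=2^{-j}$, replace $t$ by $t+j+1$ and take a union bound. Since $j+1\le1/\delta$, this proves (ii).

For (i), use the same argument with $\Xi=\max_{f\in\mathcal F}\{S'(f^2)-44S(f^2)\}$ and (8). ∎

### Proof of Theorem 1

By scaling, take $M=1$. Write $\tilde v=\boldsymbol y-h$, where $h=\tilde{\mathbf K}(\tilde{\mathbf K}+\mu l\mathbf I)^{-1}\boldsymbol y$. Then $Ph^2\le1$. Also

$$\|\tilde{\mathbf K}^{1/2}(\tilde{\mathbf K}+\mu l\mathbf I)^{-1}\boldsymbol y\|_2\le\frac1{2\sqrt\mu},$$

so $\sqrt\mu\,h\in\mathcal B(\tilde{\mathbf K})\subseteq\mathcal B(\mathbf K)$.

Since $|\tilde v|\le1+|h|$, we apply Proposition 1(ii) to $f=\sqrt\mu\,\mathbf 1$ and $f=\sqrt\mu\,h$. Together with (3), this gives

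$$\mathcal C(\tilde{\mathbf K})-\mathcal C(\mathbf K)\lesssim\left(\delta+\frac{\log(e+N\delta^2)}{\delta\mu c}+\frac{\Lambda+t}{\mu c}\right)^2$$

on an event that does not depend on $\kappa$, $\boldsymbol y$, $\mu$ or $\delta$.

Put $z=N/(\mu c)$ and $\delta_*^2=\log(e+z)/(\mu c)$. If $\delta_*>1$, the claim follows because the error is at most one. Otherwise, choose a dyadic $\delta\in(\delta_*/2,\delta_*]$. Then

$$\log(e+N\delta^2)\le\log(e+z\log(e+z))\le2\log(e+z),$$

so the first two terms in the bracket sum to at most $5\delta_*$. This proves the probability bound. Integrating its tail, and using $\Lambda\ge1$ and the trivial bound of one, gives the expectation bound. ∎

### Proof of Corollary 1

On at most $2c$ inputs, the integers $\lfloor2c\,\kappa_\Gamma(\boldsymbol x_i,\boldsymbol x_j)\rfloor$ are determined by which of at most $8c^3$ closed half-spaces contain $\Gamma$. In dimension $p$, there are at most $(8c^3+1)^p$ such patterns. Choose one kernel matrix $\mathbf K_j$ for each pattern.

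Matrices with the same pattern differ by at most $1/(2c)$ entrywise, hence by at most one in spectral norm. Each restricted Gaussian matrix therefore satisfies $\mathbf K/2\preceq(\mathbf K_j+\mathbf I)/2$ for some $j$. Assumption 1 passes to mixtures, so it holds for $\{\kappa/2:\kappa\in\mathcal K\}$ with $N=(8c^3+1)^p$. Replacing $(\kappa,\mu)$ by $(\kappa/2,\mu/2)$ changes neither criterion. Apply Theorem 1. ∎

### Proof of Theorem 2

Let $\mathbf A$ contain the columns of $\mathbf K^{1/2}$ indexed by $\mathcal I$, so that $\mathbf D=\mathbf A^{\mathrm T}\mathbf A$. Then $\tilde{\mathbf K}_k=\mathbf K^{1/2}\Pi_k\mathbf K^{1/2}$, where $\Pi_k$ projects onto the leading $\min(k,\operatorname{rank}\mathbf A)$ left singular vectors of $\mathbf A$.

Thus $\|\mathbf K-\tilde{\mathbf K}_k\|_2/l$ is the maximum of $Pg^2$ over $g=\mathbf K^{1/2}a$ with $\|a\|_2\le1$ and $\Pi_ka=0$. For these vectors, interlacing gives

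$$cP_{\mathcal I}g^2=\|\mathbf A^{\mathrm T}a\|_2^2\le\lambda_{k+1}(\mathbf D)\le\lambda_{k+1}(\mathbf K).$$

Proposition 1(i) now bounds the spectral error. Inequality (4) also holds for $\tilde{\mathbf K}_k$, and its vector $\tilde v$ satisfies $\|\tilde v\|_2^2\le lM^2$. The theorem follows. ∎

## Appendix: Proof of Theorem 3

We give one construction for each term of (5). In both, $[l]$ is divided into equal halves $X_0$ and $X_1$, and $\boldsymbol y=\mathbf 1_{X_1}$. For $B\subseteq X_0$, put $\psi_B=\mathbf 1_B+\sqrt\mu\,\mathbf 1_{X_1}$. Mixing in $\psi_B\psi_B^{\mathrm T}$ makes the residual large on $B$ while the labels stay fixed.

**Lemma 5.** *Let $0<p=|B|/l\le\mu$. Let $\mathbf K'\succeq0$ have zero rows on $X_1$ and satisfy $\mathbf K'\mathbf 1_B=\lambda l\mathbf 1_B$ with $0\le\lambda\le p$. Put $\mathbf K=(\psi_B\psi_B^{\mathrm T}+\mathbf K')/2$. If $h\in\mathcal B(\mathbf K')$ vanishes on $\mathcal I$, then*

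$$\mathcal C(\tilde{\mathbf K})-\mathcal C(\mathbf K)\ge\frac{(P[h\mathbf 1_B])^2}{200\mu^2}.$$

*Proof.* Substitute $v=\alpha\mathbf 1_{X_1}-\beta\mathbf 1_B$ into $v+\mathbf Kv/(\mu l)=\boldsymbol y$. With $z=P[\psi_Bv]=\sqrt\mu\,\alpha/2-p\beta$, the equations become $\alpha+z/(2\sqrt\mu)=1$ and $z=(2\mu+\lambda)\beta$. Their solution has

$$\beta=\frac{2\sqrt\mu}{10\mu+5\lambda+4p}\ge\frac1{10\sqrt\mu}.$$

The vector $h$ vanishes on $X_1$. Use $g=h/\sqrt2$ in (3). ∎

### The first term

The following fact is known from the geometry of random sign polytopes (Litvak et al. 2005). We include a short proof.

**Lemma 6.** *For integers $n,N'\ge1$, some family of at most $N'$ normalized $n\times n$ matrices generates a set containing $[-\gamma,\gamma]^n$, where $\gamma\le1$ and $\gamma^2\gtrsim\min\{1,\log(e+N'/n)/n\}$.*

*Proof.* If $N'<128n$, take the identity and $\gamma=n^{-1/2}$. Otherwise, put $d=\min\{n,\lfloor\log_2(N'/(64n))\rfloor\}$ and $m=\lceil n/d\rceil$.

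Draw $64m$ independent uniform sign vectors $\xi_i\in\{\pm1\}^m$. Khintchine's inequality gives $\mathbb E|\xi_1^{\mathrm T}w|\ge\|w\|_2/\sqrt3$. Symmetrization and contraction (Ledoux and Talagrand 1991) give

$$\mathbb E\sup_{\|w\|_2\le1}\Big(\mathbb E|\xi_1^{\mathrm T}w|-\frac1{64m}\sum_i|\xi_i^{\mathrm T}w|\Big)\le2\,\mathbb E\Big\|\frac1{64m}\sum_i\xi_i\Big\|_2\le\frac14.$$

So we may fix the $\xi_i$ such that the average of $|\xi_i^{\mathrm T}w|$ is at least $\|w\|_2/4$ for all $w$.

Consider the $64m2^d\le N'$ vectors $(\pm\xi_i,\dots,\pm\xi_i)\in\mathbb R^{md}$. Their largest inner product with $w=(w_1,\dots,w_d)$ is

$$\max_i\sum_k|\xi_i^{\mathrm T}w_k|\ge\frac14\sum_k\|w_k\|_2\ge\frac{\|w\|_1}{4\sqrt m}.$$

Restrict these vectors to $n$ coordinates and take their outer products. Comparing support functions proves the claim with $\gamma=1/(4\sqrt m)$, since $m\le2n/d$. ∎

Let $X_0$ consist of $R=\lceil1/\mu\rceil$ blocks of size $n=2\lceil\mu c\rceil$. Each block has mass $p=1/(2R)\in[\mu/4,\mu/2]$. Take matrices $\mathbf H_j$ from Lemma 6 with $N'=\lfloor N/2\rfloor$, and put $\Pi_0=\mathbf I-\mathbf 1\mathbf 1^{\mathrm T}/n$.

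Let $\mathbf K'_j$ be zero outside the diagonal blocks of $X_0$, and on each block equal to the normalized matrix

$$\tfrac12\big(\tfrac14\Pi_0\mathbf H_j\Pi_0+\mathbf 1\mathbf 1^{\mathrm T}\big).$$

The base matrices are the $\mathbf K'_j$ and the $R$ matrices $\psi_B\psi_B^{\mathrm T}$, one for each block. There are at most $N$ of them, and we repeat matrices if there are fewer.

Given $\mathcal I$, some block $B$ contains at most $c/R\le n/2$ of its indices. Choose a sign vector $\xi$ on $B$ that sums to zero and equals $-1$ on $\mathcal I\cap B$. By Lemma 6 and (2), $\gamma\xi\in\mathcal B(\mathbf H_\theta)$ for some $\theta$. Since $\Pi_0\xi=\xi$, a second use of (2) shows that $h=\gamma(\xi+\mathbf 1)/4$, extended by zero outside $B$, lies in $\mathcal B(\mathbf K'_\theta)$.

This vector vanishes on $\mathcal I$, and $P[h\mathbf 1_B]=p\gamma/4$. Lemma 5 applies with $\lambda=p/2$. The error is therefore at least a constant times

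$$\gamma^2\gtrsim\min\left\{1,\frac{\log(e+N/(\mu c))}{\mu c}\right\}. \tag{14}$$

### The second term

We adapt the second-moment argument of Błasiok et al. (2019), which finds a subspace missed by a random sample. Taking many random labelings of the inputs makes it work for every sample.

Now put $R=\lceil\mu^{-3/4}\rceil$ and $n=\lfloor\frac25\log_2N\rfloor$. Since $\mu^{-2}\le N$, we have $R\le2N^{3/8}$ and $\mu R\ge N^{-1/8}$. Let $N_0$ be a sufficiently large absolute constant. For $N>N_0$, let $d$ be the least positive integer satisfying

$$2^{-d}\le\mu R,\qquad Rdn2^d/20\ge c. \tag{15}$$

*Cases already covered.* Suppose $N>N_0$ and $d>n/3$. Then $2^d\ge N^{2/15}/2$, so $d-1$ satisfies the first condition in (15). It must fail the second, which gives $c\ge R2^d$. Hence $\mu c\ge N^{1/120}/2$.

In this case, and also when $N\le N_0$, we have $\log(eN)\lesssim\log(e+\mu c)$. Since $c\le\mu c\sqrt N$, it follows that $\Lambda^2\lesssim\log^4(e+\mu c)\lesssim1+\mu c$. Thus (14) already proves the theorem. Assume from now on that $N>N_0$ and $d\le n/3$.

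*A missed subspace.* Put $b=2^{-d}$ and $c'=\lfloor dn2^d/20\rfloor$, so that $c'b\ge8$. Let $\varphi:[2c']\to\mathbb F_2^n$ be uniformly random, and fix $\mathcal J\subset[2c']$ of size $c'$. Let $Y$ count the $d$-dimensional subspaces $V$ with $\varphi(\mathcal J)\cap V^\perp=\emptyset$.

Each $V$ is counted with probability $(1-b)^{c'}$. If $\dim(V\cap V')=j$, the probability that both are counted, divided by $(1-b)^{2c'}$, equals

$$\left(1+\frac{b^2(2^j-1)}{(1-b)^2}\right)^{c'}\le e^{2c'bj/d}\le e^{nj/10}.$$

Here we used $2^j-1\le(j/d)(2^d-1)$.

The subspace $V$ has at most $2^{dj}$ linearly independent $j$-tuples. Each lies in a uniformly chosen $V'$ with probability at most $2^{-(n-d)j}$. Therefore $\Pr(\dim(V\cap V')\ge j)\le2^{-nj/3}$, and

$$\frac{\mathbb EY^2}{(\mathbb EY)^2}\le\sum_{j\ge0}2^{-nj/3}e^{nj/10}\le2.$$

Consequently $\Pr(Y>0)\ge1/2$. On this event, choose a counted $V$ using only $\varphi|_{\mathcal J}$. The size of $B=\varphi^{-1}(V^\perp)$ is then binomial with parameters $c'$ and $b$. By Chebyshev's inequality, with total probability at least $1/4$,

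$$B\cap\mathcal J=\emptyset,\qquad c'b/2\le|B|\le3c'b/2. \tag{16}$$

There are at most $4^{c'}$ choices of $\mathcal J$, and $4^{c'}(3/4)^{5c'}<1$. We can therefore fix $5c'$ maps such that, for every $\mathcal J$, one of them admits a subspace satisfying (16).

*The kernels.* Let $X_0$ consist of $R$ blocks, each identified with $[2c']$, so that $l=4Rc'>c$. For each block, each chosen map $\varphi$, and each $a\in\mathbb F_2^n$, let $\chi_a(i)=(-1)^{a\cdot\varphi(i)}$ on that block and zero elsewhere. The base matrices are

$$\chi_a\chi_a^{\mathrm T}\qquad\text{and}\qquad(\chi_a+\sqrt\mu\,\mathbf 1_{X_1})(\chi_a+\sqrt\mu\,\mathbf 1_{X_1})^{\mathrm T}.$$

They are normalized, and their number is

$$10Rc'2^n\le20n^2N^{3/8+8/15}\le N.$$

Given $\mathcal I$, some block contains at most $c'$ of its indices, by (15). Enlarge those indices to a set $\mathcal J$ of size $c'$, and take $\varphi$, $V$ and $B$ as in (16).

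Let $\mathbf O=\sum\mathbf 1_{B'}\mathbf 1_{B'}^{\mathrm T}$, summed over the preimages $B'$ in this block of the other cosets of $V^\perp$. By orthogonality of characters, averaging the two kinds of base matrices over $a\in V$ gives $\mathbf 1_B\mathbf 1_B^{\mathrm T}+\mathbf O$ and $\psi_B\psi_B^{\mathrm T}+\mathbf O$.

The mean of these two matrices has the form in Lemma 5, with $\mathbf K'=\mathbf 1_B\mathbf 1_B^{\mathrm T}+2\mathbf O$, $\lambda=p$ and $h=\mathbf 1_B$. By (15) and (16), $b/(8R)\le p\le\mu$. Its error is therefore at least a constant times $(b/(\mu R))^2$.

*The size of $b/R$.* If $d=1$ or $2^{1-d}>\mu R$, then $b/R\ge\mu/4$. Otherwise, minimality in (15) gives $b/R\ge dn/(80c)$.

The first condition in (15) and $R\le2\mu^{-3/4}$ imply $R\le16\cdot2^{3d}$. The second condition then gives $c/\log(eN)\le16d\,2^{4d}$, so $\Lambda\lesssim nd$. In all cases,

$$b/R\gtrsim\min\{\mu,\Lambda/c\}.$$

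This construction has error at least a constant times $\min\{1,(\Lambda/(\mu c))^2\}$. Choosing whichever of the two constructions has the larger bound proves Theorem 3. ∎
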